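\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Strong Equilibria in Progressive Filling Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive filling shares the capacity of a network by letting the bandwidth of each user grow until a link on her route is full. When the users choose their own routes, this rule defines a progressive filling game. Harks, Hoefer, Schewior and Skopalik proved that in every finite game of this kind, with bandwidths that are continuous, non-decreasing and unbounded functions of time, all sequences of coalitional improvements are finite. In particular, strong equilibria exist.

We prove their theorem, under the same assumptions, in two short paragraphs. On a supposed improvement cycle we pick the lowest value to which a finishing time ever falls. The load of one resource at this one moment gives a contradiction.
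\end{abstract}

\section{Introduction}

Max-min fair bandwidth shares are the outcome of a simple process. All users start at zero and grow at the same speed, and a user stops as soon as one of her links has no capacity left~\cite{BG92}. With speeds that depend on the user and on time, the same process also produces weighted and utility max-min fair shares. Harks, Hoefer, Schewior and Skopalik~\cite{HHSS} introduced \emph{progressive filling games} (PFGs) to describe users who select their routes in order to obtain a large share from such a process.

The natural stability notion for users who can act in groups is Aumann's \emph{strong equilibrium} (SE)~\cite{Aumann59}, a state that no coalition can leave to the strict benefit of all its members. The main theorem of~\cite{HHSS} says that in a PFG repeated coalitional improvements always end in such a state. The obstacle in proving it is that a route change has non-local effects. Capacity released on one link lets a second user grow, who then displaces a third user on another link, and so on. We show that these effects need not be followed at all.

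\subsection{Our Results}

\paragraph{Existence.}
We give a new proof of~\cite[Theorem~2]{HHSS}. (Numbering and comparisons refer to the arXiv version of that paper.) It covers the whole model: arbitrary finite strategy spaces, coalitions of any size, and player-specific allocation rates whose integrals are non-decreasing and unbounded. Rates may vanish on intervals, capacities may be zero, and several resources may fill up simultaneously. No earlier result is invoked.

\paragraph{Simplicity.}
The proof in~\cite{HHSS}, which is the simplest one we know of, shows that the sorted vector of finishing times is a lexicographic potential. It rests on a two-part lemma about the players who finish before and after a threshold. The lemma is translated into statements about saturation times of resources, and these are proved for two classes of resources. The central step is the claim that the runs before and after a deviation give all non-deviating players the same bandwidths up to the threshold. This is a statement about two entire runs, and to verify it one has to exclude that either run departs from the other earlier. A continuity argument completes the lemma.

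Our proof needs no agreement between the two runs. It also needs no potential, no sorting, no saturation times of resources, no case distinction and no continuity argument. It consists of one extremal choice and one term-by-term inequality.

\paragraph{Potential Function.}
The lemma and the potential of~\cite{HHSS} are used again later in that paper. In Section~\ref{sec:potential} we note that our inequality yields them as well. The existence proof does not depend on that section.

\subsection{Related Work}

The model and the theorem are due to Harks et al.~\cite{HHSS}. From their proof we keep the idea of measuring players by finishing time instead of bandwidth, and two observations: deviating players finish later, and a resource that no deviating player chooses gains no users. Before that, Yang et al.~\cite{Yang10} had obtained pure Nash equilibria for max-min fair allocations.

Coalitional improvements are also known to terminate in bottleneck congestion games, by Harks, Klimm and M\"ohring~\cite{HKM13}, and to be acyclic in a wider class studied by Kukushkin~\cite{Kukushkin14}. In these models the value of a resource is determined by its own users. In a PFG, the time at which a resource fills up can depend on players who do not use it.

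Two classical devices enter our argument. One is the bottleneck property of max-min fairness: every user crosses a full link on which nobody stops later than she does, see Bertsekas and Gallager~\cite[Section~6.5]{BG92}. The other is to refute an improvement cycle at a step where some quantity is extremal, as done for instance by Milchtaich~\cite{Milchtaich96}. Our contribution is a choice of this quantity for which a single bottleneck suffices.

\section{Progressive Filling Game}
\label{sec:model}

We recall the model of~\cite{HHSS}. A PFG has a finite set $N$ of players and a finite set $R$ of resources with capacities $c_r\ge 0$. Player $i$ picks a strategy $S_i$ from a non-empty family $\mathcal{S}_i$ of non-empty subsets of $R$. A \emph{state} is a profile $S=(S_i)_{i\in N}$, and $N_r(S)=\{i\in N\mid r\in S_i\}$ is the set of users of $r$. Each player has an allocation rate $v_i$, whose integral $V_i(t)=\int_0^t v_i(s)\,ds$ is required to be non-negative, non-decreasing and unbounded.

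In state $S$, \emph{progressive filling} starts at time $0$ and gives player $i$ the bandwidth $V_i(t)$ at time $t$, until she is \emph{fixed}. This happens at the first moment at which one of her resources is \emph{saturated}, that is, at which the total bandwidth of its users has reached its capacity. From this \emph{finishing time} $t_i(S)$ on, her bandwidth stays constant. Since the $V_i$ start at $0$ and are continuous and unbounded, every player is eventually fixed and no capacity is exceeded. In formulas, the load of $r$ at time $t$ is
\begin{equation}
\label{eq:load}
\ell_r(S,t)=\sum_{j\in N_r(S)}V_j\bigl(\min\{t,\,t_j(S)\}\bigr),
\end{equation}
and the stopping rule reads
\begin{equation}
\label{eq:stop}
t_i(S)=\min\{t\ge 0\mid \ell_r(S,t)\ge c_r\text{ for some }r\in S_i\}.
\end{equation}
The process is also given as pseudo-code in~\cite{HHSS}, where the two descriptions are used interchangeably. For completeness, Appendix~\ref{app} confirms that they produce the same bandwidths.

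The payoff of player $i$ is her final bandwidth $V_i(t_i(S))$, or any strictly increasing function of it. An \emph{improving move} $S\to T$ of a non-empty coalition $C\subseteq N$ is a pair of states such that $T_j=S_j$ for all $j\notin C$ and every $j\in C$ has a strictly higher payoff in $T$ than in $S$. Since $V_j$ is non-decreasing, such a move satisfies
\begin{equation}
\label{eq:later}
t_j(T)>t_j(S)\qquad\text{for all }j\in C.
\end{equation}
A state without improving moves is a SE.

\section{Existence of Equilibria}

\begin{theorem}[Harks, Hoefer, Schewior and Skopalik]
\label{thm:main}
In a progressive filling game, there is no infinite sequence of improving moves of coalitions. Hence every maximal such sequence ends in a SE, and a SE exists.
\end{theorem}

\begin{proof}
As there are finitely many states, it suffices to rule out a cycle of improving moves. Along such a cycle some finishing time rises, by~\eqref{eq:later}, so it must also fall. Among all moves $S\to T$ of the cycle and all players $i$ with $t_i(T)<t_i(S)$, choose a move and a player for which $\theta:=t_i(T)$ is smallest. Then
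\begin{equation}
\label{eq:early}
t_j(T)\le t_j(S)\qquad\text{for every player $j$ with }t_j(T)\le\theta,
\end{equation}
since otherwise, on the way from $T$ back to $S$, the finishing time of $j$ would fall to a value of at most $t_j(S)<\theta$.

By~\eqref{eq:stop}, some $r\in T_i$ is saturated at time $\theta$ in $T$, and all $j\in N_r(T)$ have $t_j(T)\le\theta$. These players satisfy $t_j(T)\le t_j(S)$ by~\eqref{eq:early}, so by~\eqref{eq:later} none of them has deviated. Thus $i\in N_r(T)\subseteq N_r(S)$, and comparing the sums~\eqref{eq:load} term by term gives
\[
\ell_r(S,\theta)\;\ge\;\ell_r(T,\theta)\;\ge\;c_r .
\]
Now~\eqref{eq:stop} yields $t_i(S)\le\theta=t_i(T)$, a contradiction.
\end{proof}

Monotonicity of the $V_j$ was used twice, in~\eqref{eq:later} and in the last display. It cannot be dropped, by~\cite[Theorem~4]{HHSS}. Continuity and unboundedness serve only to make the process well defined.

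\section{The Potential Function}
\label{sec:potential}

The same comparison of loads describes the effect of a single move.

\begin{proposition}
\label{prop:move}
Let $S\to T$ be an improving move of a coalition $C$ in a PFG, and let $\tau=\min_{j\in C}t_j(S)$. Every player $j$ with $t_j(S)\ne t_j(T)$ satisfies $t_j(S)\ge\tau$ and $t_j(T)>\tau$.
\end{proposition}

\begin{proof}
Let $D\supseteq C$ be the set of these players, and let $\theta$ be the least of the numbers $t_j(S)$ and $t_j(T)$ with $j\in D$. Then~\eqref{eq:early} holds. If some $i\in D$ had $t_i(T)=\theta$, then $t_i(T)<t_i(S)$, and the second paragraph of the previous proof would give a contradiction. So $t_j(T)>\theta$ for all $j\in D$, and $\theta=t_i(S)$ for some $i\in D$.

It remains to show $\theta\ge\tau$. Suppose not, and let $r\in S_i$ be saturated at time $\theta$ in $S$. Every $j\in N_r(S)$ has $t_j(S)\le\theta<\tau$. Hence $j\notin C$, and $t_j(S)\le t_j(T)$ by the choice of $\theta$. Thus $i\in N_r(S)\subseteq N_r(T)$ and $\ell_r(T,\theta)\ge\ell_r(S,\theta)\ge c_r$. This gives $t_i(T)\le\theta$, a contradiction.
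\end{proof}

In particular, $t_j(T)\ge t_j(S)$ whenever $t_j(S)\le\tau$, and $t_j(T)>\tau$ whenever $t_j(S)>\tau$. These are the two parts of~\cite[Lemma~3]{HHSS}. Moreover, $S$ and $T$ have the same finishing times below $\tau$, and $T$ has strictly fewer finishing times equal to $\tau$. So the vector of finishing times, sorted in non-decreasing order, increases lexicographically.

\appendix

\section{Progressive Filling as Pseudo-Code}
\label{app}

Algorithm~1 of~\cite{HHSS} treats one saturated resource per round. For a given state $S$, it maintains the set $N'$ of unfixed players, initially $N$, and the bandwidths $b_j$ of the other players. Write $N'_r=N_r(S)\cap N'$ and $c'_r=c_r-\sum_{j\in N_r(S)\setminus N'}b_j$. A round finds the least $t^\star\ge 0$ for which some resource $r^\star$ with $N'_{r^\star}\ne\emptyset$ satisfies $\sum_{j\in N'_{r^\star}}V_j(t^\star)=c'_{r^\star}$. It then sets $b_j=V_j(t^\star)$ for all $j\in N'_{r^\star}$ and removes these players from $N'$.

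We check that the output is $b_j=V_j(t_j(S))$, however ties are broken. At the start of a round, let $\sigma=\min_{k\in N'}t_k(S)$, and assume inductively that $b_j=V_j(t_j(S))$ and $t_j(S)\le\sigma$ for all $j\notin N'$. By~\eqref{eq:load}, every resource $r$ satisfies $\sum_{j\in N'_r}V_j(\sigma)\le c'_r$, with equality exactly if $r$ is saturated at time $\sigma$. A player of $N'$ with finishing time $\sigma$ uses such a resource, so $t^\star\le\sigma$. Therefore
\[
c'_{r^\star}=\sum_{j\in N'_{r^\star}}V_j(t^\star)\le\sum_{j\in N'_{r^\star}}V_j(\sigma)\le c'_{r^\star}.
\]
So $r^\star$ is saturated at time $\sigma$, and every $j\in N'_{r^\star}$ has $t_j(S)=\sigma$ and $b_j=V_j(t^\star)=V_j(\sigma)$. This completes the induction.

\end{document}
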